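\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\op}{\mathrm{op}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{A Size-Independent Law of Robustness for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must the weights of a ReLU network be if it is to fit random labels on $n$ random unit vectors in $\R^d$ robustly? Known Rademacher complexity bounds force the product $P_F$ of its Frobenius norms to be at least about $\sqrt n$. We show that at every depth and width, the product of its operator norms is at least $\sqrt{nd/(P_F^2+d^2)}$ up to logarithms. Thus for $n\gg d$, keeping that product bounded requires $P_F\approx\sqrt{nd}$, which we show is attained. Bounding the true Lipschitz constant has no such cost. For $d\le n\le d^{O(1)}$ we construct two-layer networks with $k\le n$ neurons, $P_F=O(\sqrt n)$ and Lipschitz constant $O(\sqrt{n/k})$. This proves the upper bound conjectured by Bubeck, Li and Nagaraj for all $k\ge (n/d)\,\mathrm{polylog}(n)$, and its approximate-fitting version for all $k\gtrsim n/d$.
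\end{abstract}

\section{Introduction}

Neural networks often generalize while having many more parameters than training examples. A long-standing explanation, going back to \cite{Bar98}, is that their capacity is governed by the magnitude of the weights rather than by their number.

For ReLU networks the basic measure of magnitude is the product $P_F$ of the Frobenius norms of the layers. Following \cite{NTS15}, it was shown in \cite{GRS20} that the Rademacher complexity at depth $D$ is $O(P_F\sqrt{D/n})$, whatever the widths. Sellke \cite{Sel23} asked what is gained by also controlling the operator norms, whose product $P_{\op}$ is the standard upper bound on the Lipschitz constant. He showed that they improve concentration in the proof and often remove the factor $\sqrt D$, while the leading factor $P_F/\sqrt n$ stays. Shamir \cite{Sha26} recently gave another width-free bound under the same two constraints, in which the Frobenius norms enter only through adjacent pairs of layers. All of these bounds hold for worst-case inputs.

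For typical high-dimensional inputs, a Lipschitz constraint is known to be much more powerful. The law of robustness of Bubeck and Sellke \cite{BS23} says that a model with $N$ polynomially bounded parameters which fits $n$ noisy labels in dimension $d$ has Lipschitz constant at least $\sqrt{nd/N}$, up to a logarithm. Robustness therefore costs a factor $d$ in size. The law was first conjectured for two-layer networks with $k$ neurons by Bubeck, Li and Nagaraj \cite{BLN21}, where it reads $\sqrt{n/k}$. They also conjectured that this value can be attained, but their construction for general $k$ gives only about $n/k$. Since the law counts parameters, it says nothing about networks of unrestricted size.

We determine what robustness costs when capacity is measured by $P_F^2$ instead. The answer depends on the meaning of robustness. If it is certified by $P_{\op}$, then the law of robustness holds with $P_F^2+d^2$ in the role of $N$, at all depths and widths, and the cost is again a factor $d$. The proof narrows the first layer by sampling and takes a union bound over that layer alone. As in \cite{Sel23}, Frobenius norms then control an expectation and operator norms control the fluctuations around it. If robustness means the true Lipschitz constant, then it costs nothing: one two-layer network can have the optimal norm together with the optimal Lipschitz constant for its width. This yields the second conjecture of \cite{BLN21} in nearly its whole range.

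Our construction builds on Bubeck, Eldan, Lee and Mikulincer \cite{BELM20}, who fit generic data approximately with nearly optimal width and weight. We perturb Gaussian neurons in the direction they introduced. The new ingredient is a way to control the resulting function on the entire sphere. Sampling neurons to compress a network is also an established tool, see e.g.\ \cite{HJTW21,Sha26}. Other recent extensions of the law of robustness, which still count parameters, treat two-layer networks with unbounded weights \cite{Shm26} and log-concave inputs \cite{Pet26}.

\subsection{Problem Formulation and Main Results}

By a network of depth $D$ we mean
\[
f(x)=W_D\,\sigma(W_{D-1}\,\sigma(\cdots\sigma(W_1x))),\qquad x\in\R^d,
\]
where $\sigma(t)=\max(t,0)$ acts on each coordinate, $W_D$ is a row vector, and the hidden widths are unrestricted. Put
\[
P_F=\prod_{m=1}^D\|W_m\|_F,\qquad P_{\op}=\prod_{m=1}^D\|W_m\|_{\op},\qquad r_m=\frac{\|W_m\|_F^2}{\|W_m\|_{\op}^2}.
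\]
We write $|\cdot|$ for the Euclidean norm and $\Lip(f)$ for the Lipschitz constant on all of $\R^d$. Then $\Lip(f)\le P_{\op}\le P_F$, and the stable rank $r_1$ is at most $d$.

Throughout, $n\ge d\ge3$, the inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere $S^{d-1}$, and $\eps_1,\dots,\eps_n$ are independent uniform signs. Our first result bounds the Rademacher process on such inputs.

\begin{theorem}\label{thm:law}
There are absolute constants $C,c>0$ such that with probability $1-O(1/n)$, every nonzero network of any depth $D\ge2$ and any widths satisfies
\begin{equation}\label{eq:rad}
\frac1n\sum_{i=1}^n\eps_if(x_i)\le C\log n\left(P_{\op}\sqrt{\frac{r_1}{n}}+\frac{\sqrt{P_FP_{\op}}}{(nd)^{1/4}}\right).
\end{equation}
In particular, if $\frac1n\sum_i(f(x_i)-\eps_i)^2\le\frac12$, then
\begin{equation}\label{eq:law}
P_{\op}\ge\frac{c}{\log^2n}\sqrt{\frac{nd}{P_F^2+d\,r_1}}\,.
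\end{equation}
\end{theorem}

So when $P_{\op}=O(1)$, about $r_1+P_F^2/d$ samples make the Rademacher complexity small. The bounds of \cite{GRS20,Sel23} need $P_F^2$ samples, and so does that of \cite{Sha26} at depth three. (At larger depths the bound of \cite{Sha26} is incomparable to ours.) The gain of a factor $d$ is best possible.

\begin{theorem}\label{thm:three}
Fix an integer $q\ge1$ and let $d\le n\le d^q$. There is $C=C(q)$ such that with probability $1-o(1)$ as $d\to\infty$, for every $y\in[-1,1]^n$ some network of depth three satisfies
\[
f(x_i)=y_i\ \text{ for all }i,\qquad P_{\op}\le C,\qquad P_F\le C\sqrt{nd}.
\]
\end{theorem}

The next result shows that $P_{\op}$ cannot be replaced by $\Lip(f)$ in \eqref{eq:law}.

\begin{theorem}\label{thm:two}
Fix an integer $q\ge1$ and $\gamma>0$, and let $d\le n\le d^q$. There is $C=C(q,\gamma)$ such that the following holds with probability $1-o(1)$ as $d\to\infty$. For every $y\in[-1,1]^n$ and every $k\ge Cn/d$, some network of depth two with at most $k$ hidden neurons satisfies
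\[
P_F\le C\sqrt n,\qquad \Lip(f)\le C\left(1+\sqrt{n/k}\right),\qquad \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\gamma.
\]
If $k\ge(n/d)(\log n)^C$, we can moreover take $f(x_i)=y_i$ for all $i$.
\end{theorem}

For random labels the first bound is optimal up to a constant, by the Rademacher bounds above. The second is optimal up to a logarithm, by \cite{BS23,Shm26}. Conjecture 2 of \cite{BLN21} asserts exact interpolation with Lipschitz constant $O(\sqrt{n/k})$ for $n/d\lesssim k\lesssim n$ and $n\le d^{O(1)}$. For $n\ge d$, Theorem~\ref{thm:two} proves it except when $k$ is within a polylogarithmic factor of $n/d$, where we obtain only an approximate fit.

In summary, let $d^{1+\Omega(1)}\le n\le d^{O(1)}$ and ignore logarithms. The least $P_F^2$ needed to fit random labels is $n$ without further constraints, $n$ under the constraint $\Lip(f)=O(1)$, and $nd$ under the constraint $P_{\op}=O(1)$. We do not know whether \eqref{eq:law} is sharp in the intermediate range $d\ll P_F\ll\sqrt{nd}$.

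\section{Main Argument}

We first prove a version of \eqref{eq:rad} with a free parameter $k$, the number of first-layer neurons that are kept. In this section $C,c$ denote absolute constants which may change from line to line.

With probability at least $1-2e^{-n}$ we have (see \cite[Theorem 4.6.1]{Ver18})
\begin{equation}\label{eq:cov}
\sum_{i=1}^n\ip{x_i}{u}^2\le \frac{Cn}{d}\qquad\text{for all }u\in S^{d-1}.
\end{equation}
This implies $\frac1n\sum_i|Wx_i|^2\le C\|W\|_F^2/d$ for every matrix $W$. We also use three known facts.
\begin{itemize}
\item[(A)] \cite[Theorem 3.1]{GRS20} For fixed vectors $z_1,\dots,z_n$, we have $\E\sup_g\sum_i\eps_ig(z_i)\le CQ\,(D\sum_i|z_i|^2)^{1/2}$, where the supremum is over networks of depth $D$ with $P_F\le Q$.
\item[(B)] \cite[Chapter 5]{Led01} If $Z$ is $L$-Lipschitz on $(S^{d-1})^n\subset\R^{nd}$, then $\mathbb P[Z\ge\E Z+t]\le e^{-cdt^2/L^2}$.
\item[(C)] \cite[Theorem 3.1]{RV07} Let $\xi_1,\dots,\xi_k$ be independent copies of a random vector $\xi$, of any dimension, with $|\xi|\le M$ and $\|\E\xi\xi^\top\|_{\op}\le1$. For $k\ge2$ we have $\E\|\frac1k\sum_j\xi_j\xi_j^\top-\E\xi\xi^\top\|_{\op}\le CM\sqrt{(\log k)/k}$, provided the right side is less than $1$.
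\end{itemize}

The depth in (A) is handled by the next lemma. Reducing depth through nearly one-dimensional layers is an idea of \cite{GRS20}. Nonnegativity of the activations makes the error exponentially small.

\begin{lemma}\label{lem:depth}
Let $f$ have depth $D>m\ge1$, and let $h_m(x)=\sigma(W_m\cdots\sigma(W_1x))$. There is a vector $u$ with $|u|\le\prod_{j>m}\|W_j\|_{\op}$ such that $|f(x)-\ip{u}{h_m(x)}|\le2^{-(m-1)/2}P_F$ for all $|x|\le1$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|W_j\|_F=1$ for all $j$. Let $\psi(a,b)=|b|\dist(a,\R_{\ge0}\,b)$. Since $|\sigma(b)|\le|b|$ and $|\sigma(a)-t\sigma(b)|\le|a-tb|$ for $t\ge0$, we have $\psi(\sigma(a),\sigma(b))\le\psi(a,b)$. If $a$ and $b$ have nonnegative entries, then $a=tb+b'$ with $t\ge0$ and $b'\perp b$. Hence
\[
\psi(Wa,Wb)\le|Wb|\,|Wb'|\le\tfrac12\|W\|_F^2\,|b|\,|b'|=\tfrac12\|W\|_F^2\,\psi(a,b).
\]
By induction, $\psi(h_m(x),h_m(x'))\le2^{-(m-1)}$ for all $x,x'$ in the unit ball.

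Choose $x'$ so that $b=h_m(x')$ has maximal norm. If $b=0$, take $u=0$. Otherwise put $e=b/|b|$. The distance from $h_m(x)$ to the ray $\R_{\ge0}\,b$ is attained at $\ip{e}{h_m(x)}e$. It is at most $|b|$, so its square is at most $\psi(h_m(x),b)\le2^{-(m-1)}$. Write $f=g\circ h_m$, where $g$ consists of the remaining layers. As $g$ is positively homogeneous and $1$-Lipschitz, $u=g(e)e$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:general}
There is an absolute constant $C_1$ such that with probability $1-O(1/n)$, for every network of depth at least two with $P_{\op}=1$ and $P_F\le n$, and every integer $k\ge C_1(r_1+r_2)\log n$,
\begin{equation}\label{eq:general}
\frac1n\sum_{i=1}^n\eps_if(x_i)\le C\left(P_F\sqrt{\frac{\log n}{nd}}+\sqrt{\frac{k\log n}{n}}+\sqrt{\frac{r_1r_2}{kd}}\right).
\end{equation}
\end{theorem}

\begin{proof}
We begin with networks whose first layer has $k$ neurons. Let $D_0=\lceil4\log_2n\rceil+1$. Fix $k\ge1$, a depth $D'\le D_0$, and powers of two $r,Q\in[1,2n]$. Let $\mathcal W$ be the set of $k\times d$ matrices with $\|W\|_{\op}\le2$ and $\|W\|_F^2\le2r$. Let $\mathcal G$ be the set of networks on $\R^k$ of depth $D'$ with $P_{\op}\le2$ and $P_F\le2Q$. For $W\in\mathcal W$ define
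\[
Z_W=\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\eps_i\,g(\sigma(Wx_i)).
\]
For fixed $W$ we have $\E|Wx_i|^2\le2r/d$, so (A) and Jensen's inequality give
\[
\E Z_W\le CQ\sqrt{\frac{r\log n}{nd}}.
\]

By exchangeability, $\E[Z_W\mid\vec\eps\,]$ depends on the signs only through $s=\sum_i\eps_i$. Flipping one sign changes it by at most $8/n$. Therefore
\[
\E[Z_W\mid\vec\eps\,]\le\E Z_W+4(|s|+\sqrt n)/n
\]
for all $W$ at once, and $|s|\le2\sqrt{n\log n}$ with probability at least $1-2/n^2$.

Given the signs, $Z_W$ is a $4n^{-1/2}$-Lipschitz function of $(x_1,\dots,x_n)$. By (B), it exceeds its conditional mean by more than $C\sqrt{k\log n/n}$ with probability at most $n^{-6kd}$. The set $\mathcal W$ contains a $(1/n)$-net in operator norm of size at most $(1+4n)^{kd}\le n^{4kd}$, and moving $W$ to the net changes $Z_W$ by at most $2/n$. Take a union bound over this net, over the $O(\log^3n)$ triples $(D',r,Q)$, and over all $k$. With probability $1-O(1/n)$ we obtain, for all these parameters,
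\begin{equation}\label{eq:narrow}
\sup_{W\in\mathcal W}Z_W\le C\left(Q\sqrt{\frac{r\log n}{nd}}+\sqrt{\frac{k\log n}{n}}\right).
\end{equation}

Now fix data satisfying \eqref{eq:cov} and \eqref{eq:narrow}, and let $f,k$ be as in the statement. Rescale the layers so that each has operator norm $1$. If $D>D_0$, apply Lemma~\ref{lem:depth} with $m=D_0$, which changes $f$ by at most $1/n$ on the sphere. We may thus assume $D\le D_0+1$. The matrices $W_1,W_2$ are unchanged, all operator norms are at most $1$, and the Frobenius norms after the first layer have product at most $P_F/\sqrt{r_1}$.

Let $a_j$ be the rows of $W_1$ and $b_j$ the columns of $W_2$. Draw $k$ independent indices from the distribution
\[
\pi_j=\frac{|a_j|^2}{2r_1}+\frac{|b_j|^2}{2r_2}.
\]
Each sampled index $j$ gives a row $a_j/\sqrt{k\pi_j}$ of a matrix $W_1'$ and a column $b_j/\sqrt{k\pi_j}$ of a matrix $W_2'$. Then $\|W_m'\|_F^2\le2r_m$ for $m=1,2$. Since $r_1,r_2\le n^2$, taking $C_1$ large makes the bound in (C) at most $1/2$ for both rows and columns. By Markov's inequality, each event $\|W_m'\|_{\op}\le2$ has probability at least $5/6$.

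By homogeneity, $W_2'\sigma(W_1'x)$ is an average of $k$ independent unbiased estimates of $W_2\sigma(W_1x)$. Hence
\[
\E\big|W_2'\sigma(W_1'x)-W_2\sigma(W_1x)\big|^2\le\frac1k\sum_{j:\,\pi_j>0}\frac{|b_j|^2\ip{a_j}{x}^2}{\pi_j}\le\frac{2r_2}{k}|W_1x|^2 .
\]
Let $f'$ be the network with $W_1',W_2'$ in place of $W_1,W_2$. The later layers are $1$-Lipschitz. By \eqref{eq:cov} and Markov's inequality, some outcome satisfies both operator norm bounds and
\[
\frac1n\sum_{i=1}^n|f'(x_i)-f(x_i)|\le C\sqrt{\frac{r_1r_2}{kd}}.
\]
Let $r$ and $Q$ be the least powers of two with $r\ge r_1$ and $Q\ge P_F/\sqrt{r_1}$. Then $W_1'\in\mathcal W$, the rest of $f'$ belongs to $\mathcal G$ for $D'=D-1$, and $Q\sqrt r\le3P_F$. Applying \eqref{eq:narrow} to $f'$ proves \eqref{eq:general}.
\end{proof}

\subsection{Optimizing the Number of Neurons}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We work on the event that \eqref{eq:cov} and the conclusion of Theorem~\ref{thm:general} hold. By homogeneity assume $P_{\op}=1$, and set $\beta=(P_F^2/nd)^{1/4}$. Since $|f(x_i)|\le1$, we may assume $\beta\le1$, which gives $P_F\le n$. Note that $r_1r_2\le P_F^2=\beta^4nd$.

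If $r_2>\beta^2n$, then $r_1<\beta^2d$, and \eqref{eq:cov} gives $\frac1n\sum_i|f(x_i)|\le C\sqrt{r_1/d}\le C\beta$. Otherwise take $k=\lceil C_1(r_1+r_2)\log n+\beta^2n\rceil$. The three terms in \eqref{eq:general} are then at most
\[
\beta^2\sqrt{\log n},\qquad C\log n\,\big(\sqrt{r_1/n}+\beta\big),\qquad \beta,
\]
respectively. This proves \eqref{eq:rad}. If the mean squared error is at most $1/2$, then the left side of \eqref{eq:rad} is at least $1/4$. One of the two terms on the right is therefore at least $1/8$, and either case gives \eqref{eq:law}.
\end{proof}

\section{Robust Interpolation}

From now on constants may depend on $q$, and $d$ is large. Set
\[
\tau=d^{-1/3},\qquad p=6q+3,\qquad\text{so that $p$ is odd and}\quad n\tau^{(p-1)/2}\le\tau.
\]
With probability $1-o(1)$, the inputs satisfy \eqref{eq:cov} and $|\ip{x_i}{x_j}|\le\tau$ for all $i\ne j$. We fix such inputs. The positive semidefinite matrices $\Gamma_m=(\ip{x_i}{x_j}^m)_{i,j\le n}$ then obey
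\begin{equation}\label{eq:gram}
\|\Gamma_m-I\|_{\op}\le n\tau^m\qquad(m\ge0).
\end{equation}

Let $g$ be a standard Gaussian vector in $\R^d$, let $\He_m$ be the monic Hermite polynomials, and write $\|X\|_s=(\E|X|^s)^{1/s}$. Recall (see e.g.\ \cite{Jan97}) that $\He_m'=m\He_{m-1}$, and that for unit vectors $x,x'$,
\begin{equation}\label{eq:hermite}
\E\big[\He_m(\ip gx)\He_m(\ip g{x'})\big]=m!\,\ip x{x'}^m,\qquad \E\big[\He_m(\ip gx)\,\Xi(g)\big]=\E\big[\partial_x^m\Xi(g)\big].
\end{equation}
Here $\partial_x$ is the derivative in direction $x$, and $\Xi$ is any smooth function whose derivatives grow at most polynomially. We also use hypercontractivity: $\|X\|_s\le s^{p/2}\|X\|_2$ for $s\ge2$ and every polynomial $X$ in $g$ of degree at most $p$.

\subsection{Three Layers with Bounded Operator Norms}

The first layer will make the inputs linearly independent, with a bounded inverse. The other two treat them as orthonormal points, in the spirit of the lower bound of \cite{VSS22}.

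\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $W_1$ be a $w\times d$ matrix with independent $N(0,1/w)$ entries. As $w\to\infty$ we have $\|W_1\|_{\op}\to1$ almost surely. The Gram matrix of the vectors $\sigma(W_1x_i)$ tends to $\sum_mc_m^2\Gamma_m$, where $c_m$ are the normalized Hermite coefficients of $\sigma$. For even $m\ge2$, the coefficient $c_m$ is a nonzero multiple of $\He_{m-2}(0)\ne0$. Keeping only the term $m=p-1$ and using \eqref{eq:gram}, we can fix $W_1$ with $\|W_1\|_{\op}\le2$ whose Gram matrix is at least $cI$. Hence there is an $n\times w$ matrix $A$ with $\|A\|_{\op}\le C$ and $A\sigma(W_1x_i)=e_i$ for all $i$.

Let $N\ge n$ be a power of two, and let $H$ be an $N\times n$ matrix with orthonormal columns and entries $\pm N^{-1/2}$, taken from a Hadamard matrix. Put $B=H\diag(\sigma(y))A$ and $B'=H\diag(\sigma(-y))A$. Let $W_2$ stack the four blocks $B,-B,B',-B'$, and let $W_3=N^{-1/2}(\one^\top,\one^\top,-\one^\top,-\one^\top)$. Since $\sigma(t)+\sigma(-t)=|t|$, we get $f(x_i)=\sigma(y_i)-\sigma(-y_i)=y_i$. All three operator norms are bounded, and the ranks are at most $d$, $n$ and $1$. Thus $P_F\le C\sqrt{nd}$.
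\end{proof}

\subsection{Two Layers of Infinite Width}

Fix targets $\lambda\in[-1,1]^n$ and $\eta\in(0,1]$, and put $\theta=\eta\sqrt{d/n}$. With $z$ a standard Gaussian vector independent of $g$, define
\[
v=\sum_{i=1}^n\lambda_i\He_p(\ip g{x_i})\,x_i,\qquad w^\pm=g+z\pm\theta v .
\]
The direction $v$ is the one used in \cite{BELM20}. By \eqref{eq:cov}, \eqref{eq:gram}, \eqref{eq:hermite} and hypercontractivity,
\begin{equation}\label{eq:vmoment}
\|\ip vu\|_s\le Cs^{p/2}\sqrt{n/d}\qquad(u\in S^{d-1},\ s\ge2).
\end{equation}

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and let $\kappa=\int\He_p\,\Phi\,\varphi$. As $p$ is odd, integration by parts gives $\kappa=\int\varphi^{(p-1)}\varphi=\pm\int(\varphi^{((p-1)/2)})^2\ne0$. We consider a random pair of neurons and its mean:
\begin{equation}\label{eq:pair}
F(x)=\frac{\sigma(\ip{w^+}x)-\sigma(\ip{w^-}x)}{2\kappa\theta},\qquad \bar f(x)=\E F(x).
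\end{equation}
The size of the weights of $F$ is $\sqrt d/\theta=\sqrt n/\eta$, so we must keep $\eta$ constant. The perturbation $\theta v$ is then comparable to $g$, and we cannot linearize in it. Instead we pass from $w^-$ to $w^+$ by flipping the $n$ terms of $v$ one at a time, as in Lindeberg's method. The second-order contribution of each flip vanishes.

\begin{proposition}\label{prop:mean}
We have $\Lip(\bar f)\le C$ and $\max_i|\bar f(x_i)-\lambda_i|\le C(\eta+\tau)$.
\end{proposition}

\begin{proof}
Define the following random linear functions of $x$:
\[
\delta_i(x)=\theta\lambda_i\ip{x_i}x\He_p(\ip g{x_i}),\qquad b_i(x)=\sum_{j<i}\delta_j(x)-\sum_{j>i}\delta_j(x),\qquad a_i(x)=\ip gx+b_i(x).
\]
Then $a_i+\delta_i=a_{i+1}-\delta_{i+1}$, while $a_1-\delta_1=\ip{g-\theta v}{\cdot}$ and $a_n+\delta_n=\ip{g+\theta v}{\cdot}$. For unit $x$, averaging over $z$ replaces $\sigma$ by $S=\sigma*\varphi$, which satisfies $S'=\Phi$. Set $T(a,\delta)=S(a+\delta)-S(a-\delta)-2\delta\Phi(a)$. Telescoping gives, for $x\in S^{d-1}$,
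\begin{equation}\label{eq:telescope}
\kappa\bar f(x)=\sum_{i=1}^n\lambda_i\ip{x_i}xG_i(x)+\frac1{2\theta}\sum_{i=1}^n\E\,T(a_i(x),\delta_i(x)),
\end{equation}
where $G_i(x)=\E[\He_p(\ip g{x_i})\Phi(a_i(x))]$. Both sums are smooth functions on $\R^d$. We bound their values at a unit vector $x$ and their derivatives there in a unit direction $u$.

Let $\partial_i$ denote differentiation with respect to $g$ in direction $x_i$. For $0\le l\le p$,
\[
\partial_i^lb_i(u)=\theta\,\frac{p!}{(p-l)!}\sum_{j\ne i}\pm\lambda_j\ip{x_j}u\ip{x_i}{x_j}^l\,\He_{p-l}(\ip g{x_j}).
\]
By \eqref{eq:hermite}, \eqref{eq:gram} and \eqref{eq:cov}, its second moment is at most $C\theta^2(1+n\tau^{p-l})\tau^{2l}n/d$. This is at most $C\eta^2\tau^l$, because $n\tau^p\le1$. Hypercontractivity gives
\begin{equation}\label{eq:bderiv}
\|\partial_i^lb_i(u)\|_{2p}\le C\eta\,\tau^{l/2}\qquad(0\le l\le p,\ u\in S^{d-1}).
\end{equation}
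Put $\rho_i=|\ip{x_i}x|+\sqrt\tau\le2$. It follows that $\|\partial_i^la_i(x)\|_{2p}\le C\rho_i^l$ for $1\le l\le p$. By the chain rule, $\partial_i^l\Phi(a_i(x))$ is a finite sum of terms of the following form: a bounded derivative of $\Phi$, times a product of derivatives of $a_i(x)$ whose orders add up to $l$. The same holds with $\Phi'$ in place of $\Phi$. H\"older's inequality yields
\[
\|\partial_i^l\Phi(a_i(x))\|_2+\|\partial_i^l\Phi'(a_i(x))\|_2\le C\rho_i^l\qquad(0\le l\le p).
\]

By the second identity in \eqref{eq:hermite}, we get $|G_i(x)|\le C\rho_i^p$ and
\[
|\ip{\nabla G_i(x)}u|=\big|\E\,\partial_i^p\big[\Phi'(a_i(x))\,a_i(u)\big]\big|\le C\sum_{l=0}^p\rho_i^{p-l}\,\|\partial_i^la_i(u)\|_2\le C\rho_i^{p-1}.
\]
The last step uses \eqref{eq:bderiv}, by which $\|\partial_i^la_i(u)\|_2$ is at most $C$ for $l\le1$ and at most $C\rho_i^l$ for $l\ge2$. Hence the first sum in \eqref{eq:telescope} and its derivative are at most $C\sum_i\rho_i^p$ in absolute value. With $m=(p-1)/2$,
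\[
\sum_i\rho_i^p\le C\sum_i\ip{x_i^{\otimes m}}{x^{\otimes m}}^2+Cn\tau^{p/2}\le C\|\Gamma_m\|_{\op}+C\tau\le C.
\]

For the second sum, Taylor's theorem gives $|T|+|\partial T/\partial a|\le C|\delta|^3$ and $|\partial T/\partial\delta|\le C\delta^2$. So the $i$-th expectation and its derivative are at most
\[
C\,\E\Big[|\delta_i(x)|^3\big(1+|a_i(u)|\big)+\delta_i(x)^2|\delta_i(u)|\Big]\le C\theta^3\ip{x_i}x^2
\]
in absolute value. By \eqref{eq:cov}, the second term of \eqref{eq:telescope} and its derivative are therefore at most $C\theta^2n/d=C\eta^2$. We conclude that $\bar f$ and its tangential gradient are bounded on the sphere. Since $\bar f$ is positively homogeneous, $\Lip(\bar f)\le C$.

Finally take $x=x_j$. For $i\ne j$ we have $\rho_i\le2\sqrt\tau$, so these indices contribute at most $Cn\tau^{p/2}\le C\tau$ to the first sum. Also $|G_j(x_j)-\kappa|\le C\|b_j(x_j)\|_2\le C\eta$, by Cauchy--Schwarz and the Lipschitz property of $\Phi$. This gives the second claim.
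\end{proof}

\subsection{Sampling the Neurons}

The next lemma controls the Lipschitz constant of the sampling error without a logarithmic loss. It needs only third moments, which matters because \eqref{eq:vmoment} allows heavy tails.

\begin{lemma}\label{lem:sample}
Let $w_1,\dots,w_k$ be independent copies of a random vector $w\in\R^d$ with $\E|\ip wu|^3\le1$ for all unit $u$. Then
\[
\E\,\Lip\bigg(x\mapsto\frac1k\sum_{j=1}^k\sigma(\ip{w_j}x)-\E\,\sigma(\ip wx)\bigg)\le C\sqrt{d/k}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $w$ and $\nu_k$ the empirical measure. At almost every $x$, the gradient is $(\nu_k-\nu)[w\,1\{\ip wx>0\}]$. Since $t=\sigma(t)-\sigma(-t)$, it suffices to bound the expectation of
\[
\sup_{u,x\in S^{d-1}}\big|(\nu_k-\nu)\big[\sigma(\ip wu)\,1\{\ip wx>0\}\big]\big|.
\]
Let $K=0$ if $k\le d$, and $K=(k/d)^{1/4}$ otherwise. We split $\sigma(s)=\sigma(s-K)+\int_0^K1\{s>t\}\,dt$.

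The first part contributes at most $\sup_u(\nu_k+\nu)[\sigma(\ip wu-K)]$. We have $\nu[\sigma(\ip wu-K)]\le\min(1,K^{-2})\le\sqrt{d/k}$. Symmetrization and the contraction lemma \cite{LT91} give
\[
\E\sup_u(\nu_k-\nu)[\sigma(\ip wu-K)]\le2\sqrt{\E|w|^2/k}\le2\sqrt{d/k}.
\]

For the second part we may assume $k>d$. We use the following standard bound, which is \cite[Proposition 2.1]{GG01} combined with the covering estimate of \cite{Hau95}. If a family of sets has VC dimension at most $V$ and each member has measure at most $\alpha\le1$, then
\[
\E\sup_A|\nu_k(A)-\nu(A)|\le C\sqrt{\frac{V\alpha\log(e/\alpha)}k}+\frac{CV\log(e/\alpha)}k .
\]
For fixed $t$, the sets $\{w:\ip wu>t,\ \ip wx>0\}$ satisfy these conditions with $V=Cd$ and $\alpha=\min(1,t^{-3})$. Integrating over $0\le t\le K$ gives $C\sqrt{d/k}+C(d/k)K\log(eK)\le C\sqrt{d/k}$.
\end{proof}

Define the \emph{weight} of a two-layer network $\sum_jc_j\sigma(\ip{w_j}x)$ to be $\sum_j|c_j||w_j|$. It is additive when networks are summed, and it bounds the Lipschitz constant. It equals $P_F$ once each neuron is rescaled so that $|c_j|=|w_j|$.

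\begin{proposition}\label{prop:round}
For every $\lambda\in[-1,1]^n$, $\eta\in(0,1]$ and integer $k\ge1$, there is a two-layer network $f$ with $2k$ neurons and weight at most $C\sqrt n/\eta$ such that
\begin{align*}
\Lip(f)&\le C+C\eta^{-1}\sqrt{n/k},\\
\Big(\frac1n\sum_i(f(x_i)-\lambda_i)^2\Big)^{1/2}&\le C\Big(\eta+\tau+\sqrt{n/(kd)}\Big),\\
\max_i|f(x_i)-\lambda_i|&\le C\Big(\eta+\tau+(\log n)^{(p+1)/2}\sqrt{n/(kd)}\Big).
\end{align*}
\end{proposition}

\begin{proof}
Let $f$ be the average of $k$ independent copies of the function $F$ in \eqref{eq:pair}. By \eqref{eq:vmoment}, $\|\ip{w^\pm}u\|_3\le C$ for all unit $u$. So the expected weight is at most $C\sqrt d/\theta=C\sqrt n/\eta$. Applying Lemma~\ref{lem:sample} to $w^+$ and to $w^-$ gives
\[
\E\Lip(f-\bar f)\le C\theta^{-1}\sqrt{d/k}=C\eta^{-1}\sqrt{n/k}.
\]
Next, $|F(x)|\le|\ip vx|/|\kappa|$. By \eqref{eq:vmoment} and the Marcinkiewicz--Zygmund inequality,
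\[
\|f(x_i)-\bar f(x_i)\|_s\le Cs^{(p+1)/2}\sqrt{n/(kd)}\qquad(s\ge2).
\]
The choice $s=2$ bounds the expected root mean square of these $n$ errors, and $s=\log n$ bounds their expected maximum. By Markov's inequality, with positive probability all four quantities are at most five times their expectations. Proposition~\ref{prop:mean} finishes the proof.
\end{proof}

\subsection{Removing the Residual}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the first assertion, apply Proposition~\ref{prop:round} with $\lambda=y$, with $\lfloor k/2\rfloor$ pairs of neurons, and with $\eta$ small in terms of $q$ and $\gamma$.

For exact interpolation we iterate. Fix a small constant $\eta$ and put $k_*=C(n/d)(\log n)^{p+1}$, so that the maximum error in Proposition~\ref{prop:round} is at most $1/4$ whenever at least $k_*$ pairs are used. Let $J=\lceil3\log_2n\rceil$. At the start of round $t=0,\dots,J-1$, the residual has entries at most $4^{-t}$ in absolute value. Apply the proposition to $4^t$ times the residual with $k_t=\lceil k_*+2^{-t}k/16\rceil$ pairs, and add $4^{-t}$ times the resulting network. The sum of these networks has weight at most $C\sqrt n$ and Lipschitz constant at most
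\[
C\sum_{t\ge0}4^{-t}\Big(1+2^{t/2}\sqrt{n/k}\Big)\le C\Big(1+\sqrt{n/k}\Big).
\]
It uses at most $2J(k_*+1)+k/4$ neurons, and leaves a residual $\lambda$ with $\max_i|\lambda_i|\le n^{-6}$.

We fit this residual by a bias-free form of Baum's slab construction \cite{Bau88,BELM20}. Before drawing the inputs, partition $\{1,\dots,n\}$ into at most $4n/d$ groups of size at most $d/2$. For each group $I$, choose a unit vector $a_I$ orthogonal to $(x_i)_{i\in I}$ and depending only on those points. For $j\notin I$, the probability that $|\ip{a_I}{x_j}|<n^{-3}$ is at most $C\sqrt d\,n^{-3}$. The matrix with columns $(x_i)_{i\in I}$ has least singular value at least $c$ except with probability $e^{-cd}$, by the corresponding Gaussian estimate \cite[Section 7.3]{Ver18}. With probability $1-o(1)$, none of these exceptions occurs.

For each group we can then find vectors $b,b'$ with $\ip b{x_i}=\sigma(\lambda_i)$ and $\ip{b'}{x_i}=\sigma(-\lambda_i)$ for $i\in I$, both of norm at most $\zeta=C\sqrt d\,n^{-6}$. Put $a=n^3\zeta\,a_I$ and consider
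\[
x\mapsto\sigma(\ip{a+b}x)+\sigma(\ip{a-b}x)-\sigma(\ip{a+b'}x)-\sigma(\ip{a-b'}x).
\]
The expression $\sigma(s+t)+\sigma(s-t)$ equals $|t|$ if $s=0$, and equals $2\sigma(s)$ if $|t|\le|s|$. So this function takes the value $\lambda_i$ at $x_i$ for $i\in I$, and vanishes at the other inputs. Adding these functions over all groups makes the fit exact. They use at most $16n/d$ neurons, of total weight $O(n^{-2})$. The overall number of neurons is at most $k$ once $k\ge(n/d)(\log n)^{p+3}$.
\end{proof}

\small
\begin{thebibliography}{HJTW21}

\bibitem[Bar98]{Bar98} P.~L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inform. Theory}, 44(2), 1998.

\bibitem[Bau88]{Bau88} E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity}, 4(3), 1988.

\bibitem[BELM20]{BELM20} S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. In \emph{NeurIPS}, 2020.

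\bibitem[BLN21]{BLN21} S.~Bubeck, Y.~Li, and D.~Nagaraj. A law of robustness for two-layers neural networks. In \emph{COLT}, 2021.

\bibitem[BS23]{BS23} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{J. ACM}, 70(2), 2023.

\bibitem[GG01]{GG01} E.~Gin\'e and A.~Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37(4), 2001.

\bibitem[GRS20]{GRS20} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{Information and Inference}, 9(2), 2020.

\bibitem[Hau95]{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69(2), 1995.

\bibitem[HJTW21]{HJTW21} D.~Hsu, Z.~Ji, M.~Telgarsky, and L.~Wang. Generalization bounds via distillation. In \emph{ICLR}, 2021.

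\bibitem[Jan97]{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Led01]{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[NTS15]{NTS15} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Pet26]{Pet26} T.~J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

\bibitem[RV07]{RV07} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54(4), 2007.

\bibitem[Sel23]{Sel23} M.~Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

\bibitem[Sha26]{Sha26} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

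\bibitem[Shm26]{Shm26} Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[VSS22]{VSS22} G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
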